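# Competitive Analysis Under Continual Observation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm that rearranges data in response to requests exposes those requests to anyone who can watch the arrangement. Dwork, Naor, Pitassi and Rothblum named this kind of adaptive optimization as one of two reasons to study differential privacy under continual observation, and proposed private counters for algorithms that decide by counting.

We show that the algorithm needs no special structure. Consider any problem in which each request hits or misses the current configuration, and changes of configuration are charged according to a metric. If the problem has a deterministic $c$-competitive algorithm, then it has an $\varepsilon$-differentially private algorithm with competitive ratio $O(c^8\log^2 m\,\log^4 T/\varepsilon)$, where $m$ is the number of possible requests and $T$ is the number of time periods. The ratio does not depend on the number of configurations or on how often the configuration changes. An overhead of $\Omega(\log(mT)/\varepsilon)$ is necessary.

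The result follows from a transformation that applies to every online algorithm with bounded losses. The same transformation determines the private mistake bound of every hypothesis class on a finite domain, up to factors polylogarithmic in the domain size and in $T$. Our algorithms take exponential time.

## 1. INTRODUCTION

Differential privacy under continual observation asks that the entire visible history of a system reveal little about any one event that the system has processed. In introducing the notion, Dwork, Naor, Pitassi and Rothblum [13] distinguished two kinds of application. In *monitoring*, the system reports a changing statistic. In *adaptive optimization*, it changes its own behavior, for instance by moving data to where the data are wanted.

For monitoring they gave a general transformation, with error that grows with the number of times the statistic changes. For optimization they treated one algorithm, Follow the Perturbed Leader, by inserting a private counter. Their analysis relies on the distribution of the counter's noise, and they left open whether tolerance of adversarial errors could support a more general approach. We give such an approach, in which the adversarial errors are corruptions of the algorithm's input.

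**Data Placement.** Consider a medical library that keeps part of its collection on a fast public server. Each request that the server cannot satisfy has a cost, and so does each change to the server's contents. Anyone can see what is on the server. If an article about a rare disease appears a moment after a particular reader connects, her request has been disclosed.

Competitive analysis supplies algorithms for such problems whose cost is within a factor $c$ of the best *changing* placement in hindsight. These algorithms typically react to single requests, which privacy forbids. Does a competitive algorithm imply a private competitive algorithm?

**The Cost of Changing.** The difficulty is that a good placement may change many times, and an old request may influence every later change. Composition then spends that request's privacy repeatedly. For monitoring this loss is real: Jain, Raskhodnikova, Sivakumar and Smith [18] show that tracking the largest of many sums can require error polynomial in $T$.

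One could instead treat each sequence of placements as an expert. If the sequence makes $k$ changes, the logarithm of the number of experts is at least proportional to $k$. A regret bound that is a higher power of this logarithm therefore gives a competitive ratio polynomial in $k$. It also ignores the cost of moving from one expert's placement to another's.

## 2. OVERVIEW OF OUR RESULTS

**Committees.** Our basic tool takes an arbitrary online algorithm and publishes a small *committee* of its executions on synthetic inputs. Requests are grouped into batches of polylogarithmic size. The committee performs nearly as well as the algorithm would on a slightly corrupted sample consisting of one request from each batch (Theorem 4.1). Nothing is assumed about the stability of the algorithm's decisions.

**Competitive → Private and Competitive.** We convert any deterministic $c$-competitive algorithm for a hit-or-miss placement problem into a private one with ratio $O(c^8\log^2m\,\log^4T/\varepsilon)$ (Theorem 5.1). The logarithms and $1/\varepsilon$ multiply only the comparator's movement and the additive constant. Its misses are multiplied by $O(c^2)$.

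The guarantee holds even when requests react to the published configurations. In that setting randomization does not improve the ratio against the offline optimum [7], so starting from a deterministic algorithm is no restriction.

**Lower Bound.** An overhead of $\Omega(\log(mT)/\varepsilon)$ is necessary even for a cache with one slot (Theorem 5.3).

**Expert Advice.** For a class $H$ of binary predictors on a domain $Z$, we obtain a private learner that makes
$$O\big(M^*+\log|H|\cdot\log^2|Z|\,\log^4T/\varepsilon\big)$$
mistakes, where $M^*$ is the number made by the best predictor. When $M^*=0$, this is optimal for every class up to powers of $\log|Z|$ and $\log T$ (Theorems 6.1 and 6.2).

For $M^*=0$, Asi, Feldman, Koren and Talwar [3] obtain roughly $\log^2|H|/\varepsilon$ with pure privacy and $\log^{1.5}|H|/\varepsilon$ with approximate privacy. Recent work treats small losses [20] and gives near-optimal regret against oblivious adversaries [2], up to factors that include powers of $\log|H|$. With approximate privacy there are also mistake bounds independent of $Z$, but superlinear in the Littlestone dimension [15, 22]. These results do not pay for $\log|Z|$. Our improvement is for classes that are very large compared with their domain. We know of no earlier general bound that is linear in $\log|H|$ and polylogarithmic in $|Z|$ and $T$.

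**Earlier Techniques.** The closest transformation we know is that of Asi, Koren, Liu and Talwar [4], which applies to low-switching learners whose distributions change slowly. General conversions of robustness into privacy are known for one-shot estimation [5, 17]. Private offline algorithms are known for particular covering problems [16].

We borrow several ingredients:

- The dyadic schedule comes from private counters [13, 12] and from Bentley and Saxe [8].
- Showing by sampling that a small synthetic input exists, and then selecting one with the exponential mechanism, is due to Blum, Ligett and Roth [9].
- Lipschitz extensions are a familiar means of lowering sensitivity [19].
- Running a competitive algorithm on sampled requests appears in [6].
- Our use of a committee as a comparator is modeled on the derandomization in [7].

The new step is to certify a synthetic input only against *short continuations*, and to replace it before that certificate runs out.

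## 3. DEFINITIONS AND TOOLS

### 3.1 Privacy for Request Streams

Requests come from a set $X$ of size $m\ge2$, one in each of $T\ge2$ periods. Throughout, $0<\varepsilon\le1$. Two streams are *adjacent* if they differ in one period.

**Definition 3.1** [13]. An online algorithm is *$\varepsilon$-differentially private* if the probabilities of each output sequence on any two adjacent streams differ by a factor of at most $e^\varepsilon$.

This is event-level privacy, and the algorithm's memory is not exposed. All our accuracy guarantees allow each request to be chosen after seeing the earlier outputs.

We use three standard facts.

**Fact 3.2 (Exponential mechanism [24]).** Let $q$ be a score on a finite set $W$, each of whose values changes by at most $\Delta$ between adjacent inputs. Choosing $w$ with probability proportional to $\exp(-\varepsilon q(w)/(2\Delta))$ is $\varepsilon$-differentially private. With probability at least $1-\beta$,
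$$q(w)\le\min q+(2\Delta/\varepsilon)\ln(|W|/\beta).$$

**Fact 3.3 (Threshold test [14, Section 3.6]).** There is an $\varepsilon$-differentially private test that reads up to $T$ values online, each of sensitivity 1, and reports only whether and when it stops. Given a threshold $\theta$, put $\kappa=8\ln(2T/\beta)/\varepsilon$. With probability at least $1-\beta$, the test stops only at a value at least $\theta-\kappa$, and continues only past values at most $\theta+\kappa$.

**Fact 3.4 (McDiarmid's inequality [23]).** Suppose $F$ is a function of $N$ independent variables, and changing any one of them changes $F$ by at most $b$. Then $\Pr[F\ge\mathbb EF+t]\le\exp(-2t^2/(Nb^2))$.

### 3.2 Loss Rules and Robust Loss

A *word* is a finite sequence of requests, and $\emptyset$ is the empty word. We write $\mathrm{Ham}$ for the Hamming distance between words of equal length. The *tree distance* between words $u,u'$ with longest common prefix $y$ is $|u|+|u'|-2|y|$.

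A *loss rule* is any function $g:X^*\times X\to[0,1]$. One should read $g(u,x)$ as the loss, or expected loss, of an online algorithm on request $x$ after it has seen $u$. The loss on a continuation $w$ of $u$ is
$$G(u,w)=\sum_{i=1}^{|w|}g(uw_1\cdots w_{i-1},\,w_i).$$

**Definition 3.5.** Fix $\lambda\ge1$. The *robust loss* of $v$ after $u$ is
$$R(u,v)=\max_{w:\,|w|=|v|}\big[G(u,w)-\lambda\,\mathrm{Ham}(w,v)\big].$$

Thus an adversary may corrupt letters of $v$ at a price of $\lambda$ each. Call a function on words of a given length *$\lambda$-Lipschitz* if changing one letter changes its value by at most $\lambda$.

**Claim 3.6.**

1. $R(u,\cdot)$ is $\lambda$-Lipschitz, and $R(u,v)\ge G(u,v)$.
2. If $w$ attains the maximum defining $R(u,v)$, then $R(u,v)+R(uw,\phi)\le R(u,v\phi)$ for every word $\phi$.
3. If $U$ is $\lambda$-Lipschitz and $G(\emptyset,\cdot)\le U$ on $X^K$, then $R(\emptyset,\cdot)\le U$ on $X^K$.

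*Proof.* For (1), $R(u,\cdot)$ is a maximum of $\lambda$-Lipschitz functions, and $w=v$ is allowed. For (2), let $w'$ attain $R(uw,\phi)$. Then $ww'$ is a candidate for $R(u,v\phi)$, and both losses and Hamming distances add. For (3),
$$G(\emptyset,w)-\lambda\,\mathrm{Ham}(w,v)\le U(w)-\lambda\,\mathrm{Ham}(w,v)\le U(v).\qquad\square$$

By part (3), only an algorithm's *guarantee* needs to be Lipschitz. Regret bounds and competitive bounds with bounded losses have this property, however unstable the algorithm is.

## 4. EVENT-LEVEL PRIVATE COMMITTEES

A *committee* is a tuple $\mathbf u=(u_1,\dots,u_J)$ of words. We write $g(\mathbf u,x)$ and $R(\mathbf u,v)$ for averages over its members, and $\mathbf{uw}$ for memberwise concatenation. In this section the input is a sequence of at most $T$ distributions $D_1,D_2,\dots$ on $X$. In applications, $D_k$ describes the $k$th batch of requests.

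We begin with some intuition. Without privacy, we could draw one request from each batch and give it to the algorithm. To obtain privacy we would like to draw a synthetic request instead. But a small batch cannot privately supply a substitute that is harmless whatever happens later.

Suppose, however, that a substitute for $n$ batches has to last for only $n$ more. There are just $m^{O(n)}$ continuations to consider. A committee of independent samples contains $nJ$ independent letters, so it can pass all these tests with $J$ independent of $n$. Selecting a passing committee privately has error proportional to its description length $nJ\log m$, divided by the batch size. Both errors are thus a small fraction of $n$.

When the next $n$ batches have arrived, we discard the substitute and select one for all $2n$ batches. Each batch takes part in only logarithmically many selections. The algorithm appears in Figure 1.

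> **Committee** $(g,\lambda,\alpha,\varepsilon,T)$
>
> **Initialization.** Set $h=\lceil\log_2T\rceil+1$, $\eta=\alpha/(2h)$, and
> $$J=\Big\lfloor\frac{2\lambda^2\ln(m+1)}{\eta^2}\Big\rfloor+1,\qquad B=\Big\lceil\frac{2\lambda h}{\varepsilon\eta}\big(J\ln m+\ln(2T^2)\big)\Big\rceil.$$
> Publish the committee $\mathbf u^0$ of $J$ empty words.
>
> **Processing.** On receiving $D_k$:
>
> 1. Let $n$ be the largest power of two dividing $k$, and let $\mathbf u=\mathbf u^{k-n}$.
> 2. With $S\sim D_{k-n+1}\times\dots\times D_k$, give each $\mathbf w\in(X^n)^J$ the score
> $$q(\mathbf w)=\max_{|\phi|\le n}\big[R(\mathbf{uw},\phi)-\mathbb E_S\,R(\mathbf u,S\phi)\big].$$
> 3. Choose $\mathbf w$ with probability proportional to $\exp\big(-\varepsilon B\,q(\mathbf w)/(2\lambda h)\big)$.
> 4. Publish $\mathbf u^k=\mathbf{uw}$.

**Figure 1: The Committee Algorithm**

For $0<\alpha\le1$ the batch size satisfies
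$$B=O\big((\lambda/\alpha)^3\log^2m\,\log^4T/\varepsilon\big).\tag{1}$$

**Theorem 4.1.** *For every loss rule $g$, every $\lambda\ge1$ and every $0<\alpha\le1$, the algorithm of Figure 1 has the following properties.*

1. *With probability at least $1-1/(2T)$, even for adaptively chosen distributions, after every number $K$ of batches,*
$$\sum_{k=1}^K\mathbb E_{x\sim D_k}\,g(\mathbf u^{k-1},x)\le\mathbb E_{S\sim D_1\times\dots\times D_K}\,R(\emptyset,S)+\alpha K.$$
2. *Changing one $D_k$ by at most $1/B$ in total variation changes the probability of any output sequence by a factor of at most $e^\varepsilon$.*
3. *Each member travels a total tree distance of at most $2hK$ during the first $K$ batches.*

The proof rests on the existence of a candidate with a low score.

**Lemma 4.2.** *In Step 2, $\min_{\mathbf w}q(\mathbf w)\le-\mathbb E_S\,R(\mathbf u,S)+\eta n$.*

*Proof.* Draw independent copies $S_1,\dots,S_J$ of $S$. For each word $\phi$ with $|\phi|\le n$, put
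$$F_\phi=\frac1J\sum_{j=1}^J\big[R(u_j,S_j\phi)-R(u_j,S_j)\big].$$
This is a function of $nJ$ independent letters. By Claim 3.6(1), each letter affects it by at most $2\lambda/J$. Fact 3.4 gives
$$\Pr[F_\phi\ge\mathbb EF_\phi+\eta n]\le\exp\big(-\eta^2nJ/(2\lambda^2)\big)<(m+1)^{-n}.$$
There are at most $(m+1)^n$ words $\phi$. We may therefore fix $S_1,\dots,S_J$ so that $F_\phi\le\mathbb EF_\phi+\eta n$ for all of them.

Let $w_j$ attain the maximum in $R(u_j,S_j)$. This choice does not depend on $\phi$. By Claim 3.6(2), for every $|\phi|\le n$,
$$R(\mathbf{uw},\phi)\le F_\phi\le\mathbb E_S\,R(\mathbf u,S\phi)-\mathbb E_S\,R(\mathbf u,S)+\eta n.$$
Rearranging proves the lemma. $\square$

*Proof of Theorem 4.1.*

**Accuracy.** For $k\le k'$ define
$$\mathrm{Loss}(k,k')=\sum_{t=k+1}^{k'}\mathbb E_{x\sim D_t}\,g(\mathbf u^{t-1},x),\qquad V(k,k')=\mathbb E_{S\sim D_{k+1}\times\dots\times D_{k'}}\,R(\mathbf u^k,S).$$

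Step 3 is the exponential mechanism with privacy parameter $\varepsilon/h$ and $\Delta=\lambda/B$. Condition on everything preceding that step. Except with probability $1/(2T^2)$, the chosen score exceeds the minimum by at most
$$\frac{2\lambda h}{\varepsilon B}\big(nJ\ln m+\ln(2T^2)\big)\le\eta n.$$
With probability at least $1-1/(2T)$ this holds in every selection. Fix such an execution. The rest of the argument is deterministic.

We prove by induction on $i$ that, whenever $2^i$ divides $k$, $0\le r\le2^i$, and at least $k+r$ batches have arrived,
$$\mathrm{Loss}(k,k+r)\le V(k,k+r)+i\eta2^i.\tag{2}$$
For $i=0$ this follows from $R(\mathbf u,x)\ge g(\mathbf u,x)$.

Now put $n=2^i$, and suppose that $2n$ divides $k$ and $r\le2n$. If $r\le n$, the induction hypothesis suffices. Otherwise consider the selection after batch $k+n$. The largest power of two dividing $k+n$ is $n$, so this selection starts from $\mathbf u^k$. By Lemma 4.2, its score is at most $-V(k,k+n)+2\eta n$. That is, for every $|\phi|\le n$,
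$$V(k,k+n)+R(\mathbf u^{k+n},\phi)\le\mathbb E_{S\sim D_{k+1}\times\dots\times D_{k+n}}\,R(\mathbf u^k,S\phi)+2\eta n.$$

Because this holds for *every* such $\phi$, we may average over $\phi\sim D_{k+n+1}\times\dots\times D_{k+r}$, although these distributions may depend on the selection. We obtain
$$V(k,k+n)+V(k+n,k+r)\le V(k,k+r)+2\eta n.$$
Applying the induction hypothesis to the two parts gives
$$\mathrm{Loss}(k,k+r)\le V(k,k+r)+2\eta n+2i\eta n,$$
which is (2) for $i+1$.

Finally, for $K\ge1$, take $k=0$, $r=K$ and $i=\lceil\log_2K\rceil$. The error in (2) is at most $2h\eta K=\alpha K$.

**Privacy.** Fix an output sequence. Its probability is the product of the probabilities of its selections, and the committees appearing in every score are now fixed. A given distribution is used in at most one selection for each value of $n$, hence in at most $h$ selections.

As a function of one letter of $S$, the quantity $R(\mathbf u,S\phi)$ ranges over an interval of length at most $\lambda$. Changing that letter's distribution by $1/B$ in total variation changes its expectation, and hence each score, by at most $\lambda/B$. By Fact 3.2, each affected factor changes by a factor of at most $e^{\varepsilon/h}$.

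**Movement.** Let $n$ be the largest power of two dividing $k$. Every committee extends the one whose index is obtained by clearing the lowest nonzero bit of its own index. Repeatedly clearing the lowest nonzero bit of $k-1$ leads to $k-n$. Thus both $\mathbf u^{k-1}$ and $\mathbf u^k$ extend $\mathbf u^{k-n}$, and each member moves a tree distance of at most $2n$. Each of the at most $h$ values of $n$ occurs at most $K/n$ times. $\square$

**Corollary 4.3.** *Let $K=\lfloor T/B\rfloor$, and suppose $G(\emptyset,\cdot)\le U$ on $X^K$, where $U$ is $\lambda$-Lipschitz. There is an $\varepsilon$-differentially private algorithm whose committees, with probability at least $1-1/T$, suffer total loss at most*
$$B\cdot\mathbb E\,U(S)+\alpha T+B.$$
*Here $S$ consists of one uniformly random request from each of the $K$ consecutive blocks of $B$ periods.*

*Proof.* Let $D_k$ be the empirical distribution of block $k$, and apply Theorem 4.1 and Claim 3.6(3). The final incomplete block contributes at most $B$. $\square$

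## 5. A TRANSFORMATION FOR COMPETITIVE ALGORITHMS

We now turn to data placement. The problems we consider are the metrical task systems [10] with service costs in $\{0,1\}$.

**Definition 5.1.** A *placement problem* consists of a metric space $(C,\mathrm{dist})$ of configurations, a starting configuration $s_0$, and an arbitrary function $\mathrm{miss}:C\times X\to\{0,1\}$. A sequence $s_1,\dots,s_n$ serving a word $w$ of length $n$ has *movement* $\sum_t\mathrm{dist}(s_{t-1},s_t)$ and makes $\sum_t\mathrm{miss}(s_t,w_t)$ *misses*. Its cost is the sum of the two, and $\mathrm{OPT}(w)$ is the optimal cost. An online algorithm publishes $s_t$ before seeing $w_t$.

The function OPT is 1-Lipschitz. By the triangle inequality, it cannot increase on passing to a subsequence.

A deterministic online algorithm is a map $A:X^*\to C$ with $A(\emptyset)=s_0$. Its cost $\mathrm{cost}_A(w)$ includes the move made after the last request. It is *$(c,a)$-competitive*, where $c\ge1$ and $a\ge0$, if $\mathrm{cost}_A(w)\le c\,\mathrm{OPT}(w)+a$ for every word $w$.

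Corollary 4.3 leaves two problems. First, its error $\alpha T$ may be far larger than OPT. We therefore retain only requests on which an appreciable part of the committee fails. Every batch then has a loss large enough to absorb its share of the error.

Second, a committee is not a configuration. We run one more copy of $A$, feeding it requests that nearly the whole committee can serve. The committee itself witnesses that these requests are cheap to serve, so the competitiveness of $A$ bounds this copy's cost.

The transformation appears in Figure 2. The loss rule $g$ is specified in the proof of Theorem 5.1.

> **Filter** $(g,\lambda,\gamma,\varepsilon,T)$
>
> **Initialization.** Start Committee$(g,\lambda,\gamma/2,\varepsilon,T)$, and let $B$ be its batch size. Open an empty batch. Call a request $x$ *surprising* if $g(\mathbf u,x)\ge\gamma$ for the current committee $\mathbf u$.
>
> **Processing.** In each period:
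>
> 1. Add the request to the open batch if it is surprising.
> 2. Pass the size of the batch to that batch's threshold test (Fact 3.3), with $\theta=2B$ and $\beta=1/(2T^2)$.
> 3. If the test stops, close the batch. If necessary, pad it to size $B$ with a fixed request. Give its empirical distribution to Committee, and open a new batch with a fresh test.
>
> **Placement for $A$**
>
> Run Filter and maintain a word $z$, initially empty. Whenever a committee is published, repeat the following for as long as possible: append to $z$ the first request in $X$ that is not surprising and is missed by $A(z)$. Then publish $A(z)$.

**Figure 2: The Transformation of a Competitive Algorithm**

**Theorem 5.1.** *Every placement problem with a deterministic $(c,a)$-competitive algorithm has an $\varepsilon$-differentially private online algorithm with the following guarantee. With probability at least $1-1/T$, simultaneously for every sequence of configurations serving the stream with movement $P$ and $M$ misses, the private algorithm's cost is at most*
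$$32c^2M+O\Big(\frac{c^7\log^2m\,\log^4T}{\varepsilon}\Big)(cP+a+1).$$

We first analyze the filter on its own.

**Lemma 5.2.** *For every loss rule and every $0<\gamma\le1$, Filter is $2\varepsilon$-differentially private. Let $K$ be the number of batches it closes. With probability at least $1-1/T$, at most $4B(K+1)$ requests are surprising, and*
$$K\le\frac2\gamma\,\mathbb E\,R(\emptyset,S),$$
*where $S$ is a random subsequence of the realized stream that includes each period with probability at most $1/B$.*

*Proof.*

**Accuracy.** Since $h\ge2$, we have $B\ge16\ln(2T^2)/\varepsilon\ge\kappa$. With probability at least $1-1/T$, Theorem 4.1(1) holds and all the threshold tests are accurate. Every closed batch then contains between $B$ and $3B+1\le4B$ requests, and the open batch contains at most $3B$. In particular, no padding occurs.

Let $S$ take one uniformly random request from each closed batch. Every request in batch $k$ is surprising for $\mathbf u^{k-1}$. Theorem 4.1(1) therefore gives
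$$\gamma K\le\mathbb E\,R(\emptyset,S)+\gamma K/2.$$

**Privacy.** Fix the closing times and all the committees. The probability of this transcript is a product of factors for the threshold tests and for the selections. Given the transcript, whether a request is retained depends only on that request.

Changing one request thus inserts, deletes or replaces at most one element of one batch. Only that batch's test is affected, and its inputs change by at most 1. This contributes a factor of at most $e^\varepsilon$. Because of the padding, the batch's distribution changes by at most $1/B$ in total variation, whatever its size. By Theorem 4.1(2), the selections contribute another factor of at most $e^\varepsilon$. $\square$

*Proof of Theorem 5.1.*

**The Loss Rule.** We slow $A$ down so that a long move occupies many letters. While reading a word, keep a word $v$ of requests given to $A$ and a timer $\tau$. Initially $v=\emptyset$ and $\tau=0$. Treat the next letter $x$ as follows.

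- If $\tau>0$, the loss is 1 and $\tau$ decreases by 1.
- If $\tau=0$ and $A(v)$ misses $x$, the loss is 1. Set $\tau=\lfloor\mathrm{dist}(A(v),A(vx))\rfloor$ and append $x$ to $v$.
- Otherwise the loss is 0 and nothing changes.

This defines $g$. Let $v(u)$ be the value of $v$ after reading $u$, and put $\mathrm{conf}(u)=A(v(u))$. Call $u$ *settled* if its timer is zero.

Each letter given to $A$ accounts for a loss of at most 1 plus the length of the resulting move. Since $v(u)$ is a subsequence of $u$,
$$G(\emptyset,u)\le\mathrm{cost}_A(v(u))\le c\,\mathrm{OPT}(u)+a.$$
Taking $\lambda=c$, Claim 3.6(3) yields
$$R(\emptyset,S)\le c\,\mathrm{OPT}(S)+a.\tag{3}$$

We also claim that, for settled words $u,u'$, the distance $\mathrm{dist}(\mathrm{conf}(u),\mathrm{conf}(u'))$ is at most their tree distance. Let $y$ be their longest common prefix. Since $u$ is settled, each move of length $d$ made after $y$ on the way to $u$ occupies $1+\lfloor d\rfloor\ge d$ letters of $u$. Hence $\mathrm{dist}(\mathrm{conf}(y),\mathrm{conf}(u))\le|u|-|y|$. The same holds for $u'$, and the claim follows.

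We run Figure 2 with this $g$, with $\lambda=c$ and $\gamma=1/(2c)$, and with privacy parameter $\varepsilon/2$. By (1), $B=O(c^6\log^2m\,\log^4T/\varepsilon)$.

**Movement.** Consider any moment at which $K$ batches have closed, including a moment inside the loop that extends $z$. Associate a comparator with each member of the committee. It starts at $s_0$, moves to $\mathrm{conf}(u)$ whenever the member's current word $u$ is settled, and otherwise stays where it is. By the preceding claim and Theorem 4.1(3), its movement is at most $2hK$. It hits every $x$ with $g(u,x)=0$.

Each letter of $z$ was not surprising when it was appended, so at most a $\gamma$ fraction of these comparators missed it. Averaging over them gives
$$\mathrm{OPT}(z)\le2hK+\gamma|z|.$$
On the other hand, $A$ misses every letter of $z$, so $|z|\le\mathrm{cost}_A(z)$. Competitiveness now gives
$$\mathrm{cost}_A(z)\le2chK+\tfrac12\,\mathrm{cost}_A(z)+a,$$
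and therefore
$$|z|\le\mathrm{cost}_A(z)\le4chK+2a.\tag{4}$$
This holds in every execution, so the loop always terminates. By the triangle inequality, (4) also bounds the movement of the published configurations.

**Total Cost.** When the loop ends, $A(z)$ hits every request that is not surprising. On the event of Lemma 5.2, and using $B\ge ch$, the total cost is at most
$$4B(K+1)+4chK+2a\le8BK+4B+2a.$$

Fix a comparator with movement $P$ and $M$ misses. Restricting it to the periods in $S$ shows that $\mathbb E\,\mathrm{OPT}(S)\le P+M/B$. Lemma 5.2 and (3) give
$$K\le4c\,(cP+cM/B+a).$$
The cost is therefore at most $32c^2M+32cB(cP+a)+4B+2a$, as required.

**Privacy.** The configurations are a function of the output of Filter, which is $\varepsilon$-differentially private with our parameters. $\square$

The private algorithm is simply $A$ run on a private synthetic stream $z$, and $z$ only grows. If $A$ makes irrevocable purchases, so does the private algorithm.

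For example, suppose there are $N$ possible replicas of unit cost, each serving some subset of the requests, and each request is served by at least one. The set cover algorithm of [1] gives $c=O(\log m\log N)$, since a miss can be replaced by one purchase. Or suppose that requests are vectors, storing a vector costs 1, and a request hits when it lies in the span of the stored vectors. Storing each missed vector is 2-competitive, since OPT is at least the rank of the stream. Both problems can have exponentially many configurations, and Theorem 5.1 gives each a polylogarithmic ratio for constant $\varepsilon$.

**Remark 5.1.** If the nonzero service costs lie in $[1,\Delta]$, replacing them by 1 gives a ratio polynomial in $\Delta$. We do not know whether a polylogarithmic dependence on $\Delta$ is possible in general, as one would want for list update and $k$-server problems. Corollary 4.3 covers real-valued losses and randomized algorithms, but retains an additive error $\alpha T$. We do not claim that the exponents in Theorem 5.1 are optimal.

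### 5.1 A Logarithmic Lower Bound

Consider a cache with one slot. Here $C=X$, distinct configurations are at distance 1, and $s$ misses every request other than $s$. Moving to each missed request is $(4,0)$-competitive. Indeed, it costs 2 for each change in the sequence $s_0,w_1,w_2,\dots$, and each change forces a comparator to move or to miss one of the two requests involved.

**Theorem 5.3.** *Let $b\le T$ be a positive integer with $4b^2e^{\varepsilon b}\le(m-1)T$. Every $\varepsilon$-differentially private algorithm for the one-slot cache has expected cost at least $b/2$ on some stream with $\mathrm{OPT}\le2$.*

The value $b=\lfloor\ln(mT)/(2\varepsilon)\rfloor$ qualifies whenever $b\ge1$ and $T\ge64b^4$. In that range, the ratio or the additive constant must be $\Omega(\log(mT)/\varepsilon)$.

*Proof.* The stream that always requests $s_0$ has $\mathrm{OPT}=0$, so we may assume that the expected cost on it is less than $b$. Choose $\lfloor T/b\rfloor\ge T/(2b)$ disjoint windows of $b$ consecutive periods. For a window $I$ and $x\ne s_0$, let $E_{I,x}$ be the event that the cache holds $x$ at some time in $I$.

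The number of these events that occur is at most the number of misses. Some $E_{I,x}$ therefore has probability at most $2b^2/((m-1)T)$.

Replace the requests in $I$ by $x$. The new stream has $\mathrm{OPT}\le2$. Applying privacy $b$ times shows that $E_{I,x}$ still has probability at most $1/2$. When it does not occur, all $b$ requests in $I$ are missed. $\square$

## 6. HOW TO USE EXPONENTIALLY MANY EXPERTS

Let $H$ be a class of at least two functions from a finite domain $Z$ to $\{0,1\}$, where $|Z|\ge2$. In each period the learner publishes a predictor on all of $Z$, not necessarily from $H$, and then receives a labeled example. Privacy protects the whole example, and hence the losses of all the experts in that period. The treatment in [13] protects one expert's loss at a time.

**Theorem 6.1.** *There is an $\varepsilon$-differentially private learner that, with probability at least $1-1/T$, makes at most*
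$$48M^*+O\big(\log|H|\cdot\log^2|Z|\,\log^4T/\varepsilon\big)$$
*mistakes, where $M^*$ is the least number of mistakes made by a member of $H$ on the stream.*

*Proof.* Take $X=Z\times\{0,1\}$, and let $g$ indicate the mistakes of Weighted Majority. On every word $w$, that algorithm makes at most $3(M^*(w)+\log_2|H|)$ mistakes [21]. This bound is 3-Lipschitz.

Run Filter with $\lambda=3$, $\gamma=1/2$ and privacy parameter $\varepsilon/2$, and publish the committee's majority vote. Every mistake of the vote is a surprising request. Lemma 5.2 and Claim 3.6(3) give
$$K\le12(M^*/B+\log_2|H|).$$
The number of mistakes is at most $4B(K+1)$, and (1) completes the proof. $\square$

If $H$ has VC dimension $d$, Sauer's lemma gives $|H|\le(|Z|+1)^d$. The next bound therefore shows that, when $M^*=0$, Theorem 6.1 is optimal for every class up to powers of $\log|Z|$ and $\log T$.

**Theorem 6.2.** *If $T\ge d/\varepsilon$, every $\varepsilon$-differentially private learner makes $\Omega(d/\varepsilon)$ mistakes in expectation on some stream with $M^*=0$.*

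*Proof.* Give $d$ shattered points independent uniform labels. Present each point $b=\lfloor1/\varepsilon\rfloor$ times in succession, and fill any remaining periods with the last example.

Fix one of the first $db$ periods and the labels of the earlier points. The two choices for the current label give histories that differ in fewer than $b$ places. The probabilities of each prediction thus differ by a factor of at most $e$, so the two error probabilities sum to at least $1/e$. The expected number of mistakes is at least $db/(2e)$. $\square$

The same linear dependence on $\log|H|$ holds for general losses. Let $H$ now be any finite set of experts with a known loss function $H\times X\to[0,1]$. The learner publishes a distribution on $H$ and suffers its mean loss.

**Theorem 6.3.** *For every $0<\alpha\le1$ there is an $\varepsilon$-differentially private learner whose regret, with probability at least $1-1/T$, is at most*
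$$\alpha T+\sqrt{BT\ln|H|}+B,\qquad\text{where }B=O\big(\log^2m\,\log^4T/(\alpha^3\varepsilon)\big).$$

*Proof.* Let $g$ be the mean loss of exponential weights tuned for $K=\lfloor T/B\rfloor$ rounds. Its loss on $w\in X^K$ is at most $U(w)$, defined as the best expert's loss on $w$ plus $\sqrt{K\ln|H|}$ [11]. This function is 1-Lipschitz. Moreover, $B\cdot\mathbb E\,U(S)$ is at most the best expert's loss on the stream plus $\sqrt{BT\ln|H|}$. Apply Corollary 4.3. $\square$
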